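# Exact Small-Noise Cost of Feedforward-Feedback Control for the Inverted Forearm

Claude

*Autonomous unpublished manuscript*

## Abstract

Berret and Jean plan muscle co-contraction and sensory feedback together by replacing a partially observable stochastic control problem with its statistical linearization. We determine what this replacement loses in their forearm stabilization task. The motor noise $\sigma$ tends to zero, the sensory noise stays fixed, and the task lasts $h$ fall times, a fall time being of order $\log(1/\sigma)$. We assume three explicit conditions on the mechanics, the muscle strength and the cost weights, all met by their parameters. The optimal cost over all admissible policies then converges to $E\max\{0,\lceil 3(h-1)/2\rceil\}$ away from the jumps of this function, where $E$ is the explicit effort of one co-contraction pulse. Statistical linearization predicts $E\lfloor h\rfloor$ for non-integer $h$. It first fails at $5/3$ fall times, and on long horizons the true optimum is $3/2$ times the prediction. For their parameters and $5/3<h<2$, the policy it returns, clamped to the activation bounds, asymptotically costs more than twice the optimum.

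## Introduction

A limb can be held in an unstable posture by reacting to sensory signals or by stiffening antagonist muscles in advance. Hogan's inverted forearm [2] is a standard model of this choice. Berret and Jean [1], building on their open-loop theory [3], optimize both mechanisms at once. They restrict the policy to be affine in a state estimate, and they approximate its cost by statistical linearization. This raises two questions. How much could an unrestricted policy gain, and can the predicted cost be achieved at all?

The available error estimates [4] compare moments for a given control. Their constants grow exponentially with the horizon, and they give no lower bound over general policies. Gaps between open-loop, certainty-equivalent and optimal control were recently obtained for a stable scalar linear plant with action-dependent observations [5]. The work closest to ours concerns deterministic stabilization by widely spaced stiffness pulses, studied by Grandi, Protière and Lazarus [6] and optimized by Lazarus and Trélat [7, 8] for a linear oscillator with a linear cost. The pulse mechanism and its link with Schrödinger bound states belong to those works, which also observe that the basin of attraction shrinks as the pauses lengthen. To our knowledge, the longest pauses compatible with noise and nonlinearity, and the resulting optimal cost, have not been determined.

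Here we solve the nonlinear, partially observable forearm problem in the small-noise limit, under hypotheses (H1)–(H3) below. The linearized model can pause for a whole fall time between pulses. The real forearm can pause for only two thirds of a fall time on average, because of a cubic term that the controller cannot cancel. The affine restriction turns out to lose nothing in this limit, while the linearization misses a constant factor.

## Results

### Partially observable stabilization problem

**Problem formulation and hypotheses.** In dimensionless form, the forearm of [1] obeys
$$\ddot\theta+(b+\kappa c)\dot\theta+(c-1)\theta+N(\theta)=\tau+\sigma\dot w,\qquad N(\theta)=\gamma(\theta-\sin\theta).\tag{1}$$
The mechanical state is $x=(\theta,\dot\theta)$. The control $u=(c,\tau)\in U$ consists of co-contraction and net torque. The lagged sensory state $z$ and the observation $y$ satisfy
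$$dz=D^{-1}(\theta\mathbf 1-z)\,dt+G\,dw^z,\qquad dy=z\,dt+H\,dw^y.\tag{2}$$
The matrices $D,G,H$ are fixed, with $D,H$ diagonal and positive. The Wiener processes $w,w^z,w^y$ are independent, and all states start at zero.

A control is *admissible* if it is $U$-valued, progressively measurable with respect to $y$, and (1)–(2) has a strong solution. Its cost is $\mathbb J(u)=\mathbb E[J_{\rm eff}+J_{\rm sway}]$, where
$$J_{\rm eff}=\int_0^T(c^2+r\tau^2)\,dt,\qquad J_{\rm sway}=\int_0^T(q_1\theta^2+q_2\dot\theta^2)\,dt,\qquad r,q_1,q_2>0.$$
Let $V$ be the infimum of $\mathbb J$ over all admissible controls.

Let $\lambda>0>-\mu$ be the eigenvalues of the relaxed forearm at $\theta=0$. Set
$$F(v)=1-bv-v^2=(\lambda-v)(v+\mu),\qquad g(v)=1+\kappa v,$$
$$E=\int_{-\mu}^{\lambda}\frac{4F}{g^2}\,dv,\qquad \Gamma=\max_{[-\mu,\lambda]}\frac{4F}{g^2},\qquad q_0=\max\{2E,\gamma\Gamma/2\}.$$
We make three hypotheses.

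- **(H1)** Passive damping and stiffness are positive, and muscle viscosity is moderate: $b>0$, $\gamma>1$ and $0\le\kappa<1/\mu$.
- **(H2)** The muscles are strong enough: $U\subset[0,\infty)\times\mathbb R$ is compact and convex, and contains $[0,\bar c]\times\{0\}$ for some $\bar c>\max_{[-\mu,\lambda]}2F/g$.
- **(H3)** Sway is penalized enough: $\chi:=\min\{q_1/2,q_2\}/q_0\ge1$.

With $\Lambda=\log(1/\sigma)$, the relaxed forearm falls in a time of about $\Lambda/\lambda$. The *normalized length* of a time interval is its length divided by $\Lambda/\lambda$. We write $T=h\Lambda/\lambda$.

**Approximation by statistical linearization.** A *plan* is a deterministic $U$-valued control $u^{\rm ol}$. Let $m$ be its noiseless trajectory. The approximate cost of [1] is
$$\mathcal J_{\rm app}(u^{\rm ol})=J_{\rm det}(u^{\rm ol})+J_{\rm LQG}(u^{\rm ol}).$$
The first term is the cost of $(m,u^{\rm ol})$. The second is the optimal cost of the linear-quadratic-Gaussian (LQG) problem obtained by linearizing (1)–(2) along $(m,u^{\rm ol})$, with unconstrained corrections. Let $V_{\rm app}$ be the infimum over plans.

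The policy of [1] issues the command $u^{\rm ol}+L(\hat x-m)$. Here $L$ is the LQG gain, and $\hat x$ is the filter with the nonlinear drift and the LQG Kalman gain, driven by this command. We denote by $\pi(u^{\rm ol})$ the projection of the command onto $U$ in the effort norm. Should the filter explode, the policy may be continued in any admissible way.

**Exact optimal costs.** Put $n(h)=\max\{0,\lceil3(h-1)/2\rceil\}$.

**Theorem 1.** *Assume (H1)–(H3), and let $\sigma\to0$.*

1. *If $h>0$ is fixed and $h\notin\{1,\frac53,\frac73,3,\dots\}$, then $V\to E\,n(h)$.*
2. *If $h>0$ is fixed and is not an integer, then $V_{\rm app}\to E\lfloor h\rfloor$.*
3. *If $h\to\infty$ at any rate, then*
$$\frac VT\sim\frac32\,\frac{\lambda E}{\log(1/\sigma)},\qquad \frac{V_{\rm app}}T\sim\frac{\lambda E}{\log(1/\sigma)}.$$

*In cases 1 and 3, open-loop pulse trains attain $V$ asymptotically.*

**Theorem 2.** *Assume (H1)–(H3), and fix a non-integer $h>0$. Let $u^{\rm ol}_\sigma$ be any plans with $\mathcal J_{\rm app}(u^{\rm ol}_\sigma)-V_{\rm app}\to0$ as $\sigma\to0$. Then*
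$$\liminf_{\sigma\to0}\mathbb J\big(\pi(u^{\rm ol}_\sigma)\big)\ge E\lfloor h\rfloor+\chi E\big(n(h)-\lfloor h\rfloor\big).$$

The proofs are in Methods. The idea is that a pulse turns the unstable direction into the stable one. After a pause of normalized length $\ell$, the sway has amplitude $\sigma^{1-\ell}$, and the pulse leaks the cube of this amplitude back into the unstable direction. The leak stays below the noise when $\ell\le2/3$. The work lies in showing that uneven pauses, biased postures, large excursions and feedback cannot improve this balance.

**Remark 3.** Two complements follow from the same proofs.

(i) Theorem 1 remains true if the sensors improve as $\sigma\to0$, provided that $\operatorname{tr}H^{-2}=o(\Lambda)$.

(ii) For fixed sensors, large $h$ and small $\sigma$, every constant plan $(c,0)$ has $\mathcal J_{\rm app}\ge T/C$, with $C$ depending only on the model. This exceeds both $V$ and $V_{\rm app}$ by a factor of order at least $\log(1/\sigma)$.

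### Application to human sensorimotor control

**Stabilization task with two muscles.** In SI units, the model of [1] has $I=0.337$, $k_g=10.754$, $k_{s_0}=1$, $k_{d_0}=0.1$, $k_n=40$, $k_s=20$ and $k_d=2$. The activations $u_1,u_2$ lie in $[0,1]$, and the running cost is $u_1^2+u_2^2+10\theta^2+\dot\theta^2$.

Put $k=k_g-k_{s_0}$, $c=k_s(u_1+u_2)/k$ and $\tau=k_n(u_1-u_2)/k$. Measure time in units of $\sqrt{I/k}$ and running cost in units of $k^2/(2k_s^2)$. This gives (1), with the rounded values
$$b=0.055,\quad\kappa=0.538,\quad\gamma=1.103,\quad q_1=84.1,\quad q_2=243,\quad\bar c=4.10.$$
Hence $\kappa\mu=0.553$, $\max2F/g=2.21$, $\Gamma=5.88$, $E=6.76$ and $\chi=3.11$. All three hypotheses hold, and the limits are as follows.

| $h$ | $(0,1)$ | $(1,\frac53)$ | $(\frac53,2)$ | $(2,\frac73)$ | $(\frac73,3)$ | $(3,\frac{11}3)$ | $(\frac{11}3,4)$ |
|---|---|---|---|---|---|---|---|
| $V_{\rm app}/E$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 |
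| $V/E$ | 0 | 1 | 2 | 2 | 3 | 4 | 5 |

For $5/3<h<2$, the predicted cost is $E$, the best achievable cost is $2E$, and the returned policy costs more than $4E$.

## Discussion

Open-loop controls belong to the affine class of [1]. In the regime studied here, a richer class of policies therefore brings no gain at leading order. The room for improvement lies in how plans are evaluated. Any general guarantee that $V_{\rm app}-V\to0$ on all horizons up to $h$ fall times requires $h\le5/3$. This is consistent with the fixed-horizon estimates of [4]. It also shows that small predicted variance is not a sufficient check, since the predicted variance of the mechanical state tends to zero uniformly along the plans that we use to attain $V_{\rm app}$.

The results are asymptotic. The simulations of [1] have $\Lambda\approx4.8$, whereas the rate $3\lambda E/(2\Lambda)$ drops below the rate $1$ of marginally stabilizing constant co-contraction only near $\Lambda=10$. We therefore make no claim against those simulations. Our pulses also require exact knowledge of the parameters, and we do not treat muscles with $\kappa\mu\ge1$.

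## Methods

Several tools are borrowed. For $b=\kappa=0$, the value $E=16/3$ is the constant in Keller's eigenvalue problem [9], and the Riccati calculation below is related to [10]. Reducing a trajectory to a weakly coupled three-term relation follows the spirit of the anti-integrable limit [11]. The preserved sign of a third derivative is analogous to the mechanism behind the GHS inequality [12].

We write $\beta=b+\kappa c$ and $J^\circ=J_{\rm eff}+\chi^{-1}J_{\rm sway}$, which is at most the total cost. Costs on a time window are the corresponding integrals over that window. On an interval $I$ of unit length,
$$q_0\sup_I\theta^2\le q_0\int_I(2\theta^2+\dot\theta^2)\le\chi^{-1}\int_I(q_1\theta^2+q_2\dot\theta^2).\tag{3}$$
We also use $0\le N'(\theta)\le\gamma\theta^2/2$.

Constants $C$ never depend on $\sigma$, the control or the initial state. The notation $A\lesssim B$ means $A\le e^{C\sqrt\Lambda}B$ for small $\sigma$.

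### Removing the feedback

**Lemma 4.** *Consider (1)–(2), or its linearization along a plan, on a window $[s,s']$. Let $\mathcal A$ be an event defined by the mechanical trajectory and the control on this window. Suppose that $\mathcal A$ has probability at most $p$ for every deterministic initial state and deterministic control. Then, under every admissible control,*
$$\mathbb P(\mathcal A)\log\frac1p\le\log2+\frac{\operatorname{tr}H^{-2}}2\,\mathbb E\int_s^{s'}\theta^2dt.$$
*In the linearized system, $\theta$ denotes the deviation from the plan.*

*Proof.* Let $\mathcal G$ be generated by everything up to time $s$ and by the whole path of $w^z$. On the window, $z=z^0+\mathcal K\theta$. Here $z^0$ is $\mathcal G$-measurable, and each component of $\mathcal K$ is a causal convolution with norm at most $1$ on $L^2[s,s']$. Put
$$\tilde y_t=H^{-1}\Big(y_t-y_s-\int_s^tz^0\Big)=w^y_t-w^y_s+\int_s^tH^{-1}\mathcal K\theta.$$

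We use Föllmer's inequality [13, Proposition 1]: a Brownian motion with an added adapted drift $f$ has relative entropy at most $\frac12\mathbb E\int|f|^2$ with respect to Wiener measure. Let $\mathbb Q$ keep the law of $\mathcal G$ and make $(w-w_s,\tilde y)$ a Wiener process independent of $\mathcal G$. Applied conditionally on $\mathcal G$, the inequality gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\operatorname{tr}H^{-2}\;\mathbb E\int_s^{s'}\theta^2.$$

The initial state and the control are functions of $(\mathcal G,\tilde y)$. Under $\mathbb Q$ they are independent of $w-w_s$, so $\mathbb Q(\mathcal A)\le p$. Finally, the data-processing inequality gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\log2+\mathrm{KL}(\mathbb P\|\mathbb Q)$. ∎

### Dividing time into cells

Fix $\varepsilon\in(0,1)$. On an interval of length $O(\Lambda)$, consider uniformly bounded deterministic functions $c,\bar\rho\ge0$ with
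$$\int(c+\bar\rho)\,dt=O(\sqrt\Lambda).\tag{4}$$
Starting from $v=\lambda$, solve
$$\dot v=F(v)-cg(v)-\bar\rho.\tag{5}$$
Whenever $v$ reaches $-\mu+\varepsilon$, end a *complete cell* and restart from $\lambda$. Thus $v\in[-\mu+\varepsilon,\lambda]$ throughout.

Since $\dot v$ is bounded, complete cells have length at least a constant $T_0>0$. The remaining final piece also counts as a cell if its length is at least $T_0$. Otherwise it is discarded.

**Lemma 5.** *Let $[s,s']$ be a cell of normalized length $\ell$.*

*(a) If the cell is complete, then for every $\delta\ge0$,*
$$\int_s^{s'}\big(c^2+\Gamma(\bar\rho-\delta)_+\big)dt\ge E_{\varepsilon,\delta}:=\int_{-\mu+\varepsilon}^\lambda\frac{4(F-\delta)_+}{g^2}dv.$$

*(b) Let $0\le\rho\le\bar\rho$, and let $\omega$ be continuous with oscillation at most $4\Lambda$ on unit intervals. Every solution of*
$$\ddot\varphi+\beta\dot\varphi+(c+\rho-1)\varphi=\sigma\dot\omega\tag{6}$$
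*satisfies*
$$\sup_{[s,s']}(|\varphi|+|\dot\varphi|)\lesssim|\varphi(s)|+|\varphi(s')|+\sigma.\tag{7}$$
*If $\varphi$ vanishes at one endpoint, then at that endpoint*
$$|\dot\varphi|\lesssim\sigma^\ell\big(|\varphi(s)|+|\varphi(s')|\big)+\sigma.\tag{8}$$
*If $\omega=0$, the additive terms $\sigma$ are absent, nonzero solutions vanish at most once, and $(\varphi,\dot\varphi)(s)=(0,1)$ implies $\varphi(s')\gtrsim1$.*

*(c) Let $\theta$ solve (1) with a deterministic control and initial state. Suppose that on an event $\Omega$ we have $\gamma\theta^2/2\le\bar\rho$ throughout the cell, and that $\theta(s')$ lies in a fixed interval of length $d$. Then $\mathbb P(\Omega)\lesssim d\,\sigma^{\ell-1}$. The same bound holds, without the first condition, for (6) with $\rho=\bar\rho$, $\omega=w$ and any added deterministic input.*

*Proof.* (a) By (5) and completion of the square,
$$-\frac{4(F-\delta)_+}{g^2}\dot v\le\frac{4(F-\delta)_+}{g}c-\frac{4(F-\delta)_+^2}{g^2}+\Gamma(\bar\rho-\delta)_+\le c^2+\Gamma(\bar\rho-\delta)_+.$$
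Integrate over the cell.

(b) We have $\frac d{dt}(\lambda-v)\le-\varepsilon(\lambda-v)+Cc+\bar\rho$. By (4), $\int(\lambda-v)\le C\sqrt\Lambda$.

Let $a$ solve (5) with $\rho$ in place of $\bar\rho$ and $a(s)=\lambda$. By comparison, $v\le a\le\lambda$. Therefore
$$e^{-\int_t^{t'}a}\lesssim e^{-\lambda(t'-t)}\qquad(s\le t\le t'\le s').\tag{9}$$
Equation (6) factors as
$$\dot\varphi=a\varphi+\zeta,\qquad\dot\zeta=-(a+\beta)\zeta+\sigma\dot\omega.\tag{10}$$
Using (9), $\beta\ge0$ and an integration by parts in the $\omega$ term, we find
$$\big|\zeta(t)-e^{-\int_s^t(a+\beta)}\zeta(s)\big|\lesssim\sigma,\qquad\varphi(t)=e^{-\int_t^{s'}a}\varphi(s')-\int_t^{s'}e^{-\int_t^{t'}a}\zeta(t')\,dt'.$$

Take $t=s$ in the second formula. The coefficient of $\zeta(s)$ has absolute value $\int_s^{s'}e^{-\int_s^t(2a+\beta)}dt\ge1/C$. Hence
$$|\zeta(s)|\lesssim|\varphi(s)|+\sigma^\ell|\varphi(s')|+\sigma,\qquad|\zeta(s')|\lesssim\sigma^\ell|\zeta(s)|+\sigma.$$
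These formulas give (7). They also give (8), because $\dot\varphi=\zeta$ wherever $\varphi=0$. If $\omega=0$, then $\zeta$ has constant sign, so $\varphi e^{-\int a}$ is constant or strictly monotone. The last assertions follow from this and (9).

(c) Write $w=w^\perp+\xi\int_0^\cdot T_0^{-1/2}\mathbf 1_{[s,s+T_0]}$, where $\xi$ is standard normal and independent of $w^\perp$. Take two paths in $\Omega$ with the same $w^\perp$ and with $\xi>\xi'$. The difference $\varphi$ of their trajectories solves (6) with zero data at $s$, where $\rho\in[0,\bar\rho]$ is a difference quotient of $N$.

In (10) we then have $\zeta\ge0$ and $\varphi(s+T_0)\ge\sigma(\xi-\xi')/C$. By (9),
$$d\ge\varphi(s')\gtrsim\sigma^{1-\ell}(\xi-\xi').$$
The density of $\xi$ is bounded, so Fubini's theorem gives the claim. The linear case is identical. ∎

### The two-thirds law

**Proposition 6.** *Fix $h>1$ and $0<M<E\,n(h)$. There is $k_0>0$ such that, for small $\sigma$, on a window of normalized length $h$,*
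$$\mathbb P(J^\circ\le M)\le\sigma^{k_0}$$
*for every deterministic initial state and every deterministic $U$-valued control.*

*Proof.* Otherwise there are initial states and controls, along a sequence $\sigma\to0$, for which $\Omega=\{J^\circ\le M\}$ has probability $\sigma^{o(1)}$. In particular $\int c^2\le M$. We will shrink $\Omega$ several times, always keeping $\mathbb P(\Omega)=\sigma^{o(1)}$. Choose $\varepsilon$ with $E_{\varepsilon,0}\,n(h)>M$.

*Step 1: a common envelope.* Divide the window into unit intervals $I_j$, ignoring the final fraction. We may assume that $w$ oscillates by at most $\Lambda$ on each of them, since the contrary has probability $O(\Lambda e^{-\Lambda^2/8})$.

Put $\delta=\Lambda^{-1/2}$, $S_j=\sup_{I_j}\theta^2$ and $n_j=\lfloor S_j/\delta\rfloor$. By (3), $\sum n_j\le M/(q_0\delta)$. There are thus at most $\exp(C\sqrt\Lambda\log\Lambda)$ possible sequences $(n_j)$. Restrict $\Omega$ to the most probable one.

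Call $I_j$ *bad* if $\delta n_j\ge1$, and let $B$ be the number of bad intervals. The other intervals form at most $B+1$ connected *stretches*. On them, define $\bar\rho=\gamma\delta(n_j+2)/2$. On $\Omega$ we have
$$\gamma(S_j+\delta)/2<\bar\rho\le\gamma S_j/2+\gamma\delta,\qquad S_j<1+\delta.\tag{11}$$
Condition (4) holds by (3), (11) and the Cauchy–Schwarz inequality.

Divide each stretch into cells, and let $n$ be the total number of complete cells. Since $q_0\ge\gamma\Gamma/2$ and $q_0\ge2E$, Lemma 5(a) gives
$$M\ge\int c^2+q_0\sum_jS_j\ge nE_{\varepsilon,\gamma\delta}+2EB\ge(n+2B)E_{\varepsilon,\gamma\delta}.$$
For small $\sigma$, the integer $n+2B$ is therefore less than $n(h)$. This means that
$$h>1+\tfrac23(n+2B).\tag{12}$$
We will prove the opposite inequality.

*Step 2: four separated positions.* Call the endpoints $t_k$ of the cells *nodes*. Their number is bounded. Let $d_k$ be the diameter of the set $\mathcal X_k$ of values taken by $\theta(t_k)$ on $\Omega$. Put $\varepsilon_\sigma=e^{-\Lambda^{3/4}}$. By the pigeonhole principle, we can shrink $\Omega$ so that every $d_k\le\varepsilon_\sigma$.

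Suppose that some $d_k>\sigma$ and that $\mathcal X_k$ does not contain four points at mutual distances at least $\varepsilon_\sigma d_k$. Then three intervals of length $2\varepsilon_\sigma d_k$ cover $\mathcal X_k$. Restrict $\Omega$ to the most probable of the three, and repeat.

Each step multiplies one diameter by at most $2\varepsilon_\sigma$ and increases none. The procedure therefore stops after $O(\Lambda^{1/4})$ steps, each of which loses a factor of at most $3$ in probability. At the end, every $\mathcal X_k$ with $d_k>\sigma$ contains four such points.

*Step 3: the cubic term cannot be cancelled.* Let $t_k$ separate two cells $[t_{k-1},t_k]$ and $[t_k,t_{k+1}]$, of normalized lengths $\ell_k$ and $\ell_{k+1}$. Suppose that $d_k>\sigma$. We claim that
$$(\varepsilon_\sigma d_k)^3\lesssim\sigma^{\ell_k}d_{k-1}+\sigma^{\ell_{k+1}}d_{k+1}+\sigma.\tag{13}$$

Fix one trajectory $\theta^*$ from $\Omega$, with noise $w^*$. For $p$ in the convex hull of $\mathcal X_k$, let $\theta^-(\cdot;p)$ and $\theta^+(\cdot;p)$ solve (1) with noise $w^*$ on the left and right cell respectively. We require them to equal $p$ at $t_k$ and $\theta^*$ at the other endpoint.

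To see that they exist, temporarily replace $N(\theta)$ by $\int_0^\theta\min\{N',\bar\rho\}$. By Lemma 5(b), the map from initial velocity to final position has difference quotients bounded below by a positive number. Being continuous, it is a bijection. By (7), the resulting solutions satisfy
$$|\theta^\pm-\theta^*|\le e^{C\sqrt\Lambda}\varepsilon_\sigma<\delta/3.$$
By (11), the truncation is inactive near them and $|\theta^\pm|\le1.1$. They therefore solve (1), depend smoothly on $p$, and satisfy $N'''(\theta^\pm)\ge0.4$.

Define the velocity jump
$$\Psi(p)=\dot\theta^+(t_k;p)-\dot\theta^-(t_k;p).$$
Take a trajectory $\theta$ from $\Omega$ with $\theta(t_k)=p$, and apply (8) to $\theta-\theta^\pm$ with $\omega=w-w^*$. Since $\dot\theta$ is continuous at $t_k$,
$$|\Psi(p)|\lesssim\sigma^{\ell_k}d_{k-1}+\sigma^{\ell_{k+1}}d_{k+1}+\sigma\qquad(p\in\mathcal X_k).\tag{14}$$

We next bound $\Psi'''$ from below. On either cell, write $\theta_i=\partial_p^i\theta^\pm$, and let $\mathcal L$ be the operator in (6) with $\rho=N'(\theta^\pm)$. Then
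$$\mathcal L\theta_1=0,\qquad\mathcal L\theta_2=-N''\theta_1^2,\qquad\mathcal L\theta_3=-N'''\theta_1^3-3N''\theta_1\theta_2.$$
All three functions vanish at the outer endpoint. This is the only zero of $\theta_1$, and it is simple. Put
$$W_i=\theta_1\dot\theta_i-\dot\theta_1\theta_i,\qquad Z=W_3-3\frac{\theta_2}{\theta_1}W_2.$$
We have $\dot W_i+\beta W_i=\theta_1\mathcal L\theta_i$ and $\frac d{dt}(\theta_2/\theta_1)=W_2/\theta_1^2$. The terms containing $N''$ cancel, leaving
$$\dot Z+\beta Z=-N'''\theta_1^4-3W_2^2/\theta_1^2\le-0.4\,\theta_1^4.\tag{15}$$

At the outer endpoint, $Z$ tends to zero. At $t_k$ we have $\theta_1=1$ and $\theta_2=\theta_3=0$, so $Z=\dot\theta_3$. Moreover, (7) gives $|\dot\theta_1|\lesssim1$, so $\theta_1\ge1/2$ on an interval of length $\gtrsim1$ next to $t_k$.

Integrating (15) now gives $Z(t_k)\ge0$ on the right cell and $-Z(t_k)\gtrsim1$ on the left cell. Hence $\Psi'''\gtrsim1$.

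The third divided difference of $\Psi$ at the four points of Step 2 equals $\Psi'''/6$ at an intermediate point. It is also at most $4\sup_{\mathcal X_k}|\Psi|/(\varepsilon_\sigma d_k)^3$. Together with (14), this proves (13).

*Step 4: summing along a stretch.* Pass to a subsequence on which the arrangement of cells and bad intervals is fixed, and on which all $\ell_k$ and all
$$\alpha_k=\Big(\frac13+\frac{\log d_k}\Lambda\Big)_+\in\Big[0,\frac13\Big]$$
converge. We use the same symbols for their limits.

Lemma 5(c) and $\mathbb P(\Omega)=\sigma^{o(1)}$ give, for every cell,
$$\ell_k-\tfrac23\le\alpha_k.\tag{16}$$
At an interior node with $\alpha_k>0$, the left side of (13) is $\sigma^{1-3\alpha_k+o(1)}$. The term $\sigma$ on the right is then negligible, so
$$\ell_k-\tfrac23\le\alpha_{k-1}-3\alpha_k\qquad\text{or}\qquad\ell_{k+1}-\tfrac23\le\alpha_{k+1}-3\alpha_k.\tag{17}$$

Let each such node select one adjacent cell for which its inequality in (17) holds. Every cell then satisfies
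$$\ell_k-\tfrac23\le\pm\alpha_{k-1}\pm\alpha_k,$$
with a minus sign exactly at the endpoints that selected it. Indeed, use (16) if neither did, use (17) if one did, and average the two inequalities from (17) if both did.

Sum over a stretch. Each interior node with $\alpha_k>0$ appears once with each sign, so only the two end nodes contribute. A stretch with $n'$ complete cells thus has limiting normalized length at most
$$\tfrac23(n'+1)+\alpha_{\rm first}+\alpha_{\rm last}\le\tfrac23n'+\tfrac43.$$
If there are $B+1$ stretches, the first begins at the deterministic initial state and has $\alpha_{\rm first}=0$. The bad and discarded intervals have bounded total length. In every case we obtain $h\le1+\frac23n+\frac43B$, which contradicts (12). ∎

### Proof of the lower bounds in Theorem 1

**The true problem.** Fix $h>1$ and $M<E\,n(h)$. Consider admissible controls whose expected cost on a window of normalized length $h$ stays bounded. Proposition 6 and Lemma 4 give
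$$\mathbb P(J^\circ\le M)\to0.\tag{18}$$
The expected cost on any such window is therefore at least $E\,n(h)-o(1)$, uniformly in the control and in the position of the window.

**The approximate problem.** Fix a non-integer $h>1$. Suppose that $J_{\rm det}\le M<E\lfloor h\rfloor$ on a window of normalized length $h$. Let $m_\theta$ be the planned angle. The linearized mechanics is (6) with $\rho=\bar\rho=N'(m_\theta)$, $\omega=w$ and an added input. Condition (4) holds, and $\Gamma\bar\rho\le q_1m_\theta^2$.

For small $\varepsilon$, Lemma 5(a) allows at most $\lfloor h\rfloor-1$ complete cells. Some cell therefore has normalized length at least $h/\lfloor h\rfloor-o(1)$, which exceeds $1$ by a fixed amount.

Fix any $M'$. By (3) and Lemma 5(c), under deterministic inputs the quadratic cost of the linearized system is at most $M'$ with probability at most a positive power of $\sigma$. If the expected LQG cost on the window stayed bounded, Lemma 4 would make it at least $M'-o(1)$. Since $M'$ is arbitrary,
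$$J_{\rm det}\le M<E\lfloor h\rfloor\quad\Longrightarrow\quad\text{the LQG cost on the window tends to }\infty.\tag{19}$$
Each window thus contributes at least $E\lfloor h\rfloor-o(1)$ to $\mathcal J_{\rm app}$.

This proves the lower bounds in cases 1 and 2, which are trivial for $h<1$. For case 3, divide $[0,T]$ into windows of a fixed non-integer normalized length $h_0$, add the bounds, and then let $h_0\to\infty$. The sensors entered only through $\operatorname{tr}H^{-2}/\Lambda\to0$, as stated in Remark 3(i).

### Proof of the upper bounds in Theorem 1

**One pulse.** Take $\varepsilon>0$ small, with $\mu(1-3\varepsilon)\ge\lambda$. This is possible because $\mu-\lambda=b>0$. Let $v$ run from $\lambda$ to $-\mu$ according to $\dot v=-F(v)-\varepsilon$, and apply
$$c=\frac{2F(v)+\varepsilon}{g(v)},\qquad\tau=0.$$
This pulse lies in $U$ by (H2), and its duration does not depend on $\sigma$. Its effort is at most $\int4(F+\varepsilon)g^{-2}dv=E+O(\varepsilon)$.

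Write $x=X(1,\lambda)+Y(1,-\mu)$. Since $\dot v=F-cg$, the function $v$ is the slope $\dot\theta/\theta$ of a solution of the noiseless linearized equation. The linear flow of the pulse therefore maps the $X$-axis to the $Y$-axis.

**One pause.** Put $\nu=\sigma^{1-\varepsilon}$ and $\mathcal B=\{|X|\le\nu,\ |Y|\le\sigma^{1/3}\}$. Assume for now that $w$ oscillates by at most $\Lambda$ on each unit interval. When $u=0$,
$$\dot X=\lambda X+\frac{\sigma\dot w-N(\theta)}{\lambda+\mu},\qquad\dot Y=-\mu Y-\frac{\sigma\dot w-N(\theta)}{\lambda+\mu}.$$
Starting from $\mathcal B$, and as long as $\nu e^{\lambda t}\le\sigma^\varepsilon$, we have
$$|X_t|\le2\nu e^{\lambda t},\qquad|Y_t|\le\sigma^{1/3}e^{-\mu t}+C(\sigma\Lambda+\nu^3e^{3\lambda t}).\tag{20}$$
Indeed, while $|X|+|Y|\le3(\nu e^{\lambda t}+\sigma^{1/3})$ we have $|N|\le C(\nu^3e^{3\lambda t}+\sigma)$. Variation of constants then gives (20), which strictly improves the assumed bound.

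After a pause of normalized length $\frac23-2\varepsilon$, (20) gives $|X|\le2\sigma^{1/3+\varepsilon}$ and $|Y|\le C\sigma\Lambda$. During the next pulse, noise and nonlinearity contribute $O(\sigma\Lambda)$. The pulse thus ends with $|X|\le C\sigma\Lambda$ and $|Y|\le C\sigma^{1/3+\varepsilon}$, so the state is back in $\mathcal B$.

**Fixed $h$.** Use $n(h)$ such pauses and pulses, followed by a pause of normalized length at most $1-2\varepsilon$. In case 1 we have $h<1+\frac23n(h)$, so this covers $[0,T]$ for small $\varepsilon$. Throughout, $|x|\le C\sigma^\varepsilon$.

To handle the excluded noise paths, rewrite (1) as
$$\ddot\theta+\beta\dot\theta+(c+\gamma-1)\theta=\gamma\sin\theta+\sigma\dot w.$$
The homogeneous equation is exponentially stable for each constant $c\ge0$. Our schedules consist of pulses of fixed duration, separated by phases of constant $c\in\{0,2\}$ whose durations tend to infinity. Their transition matrices therefore decay exponentially, uniformly in small $\sigma$, and
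$$\sup_t\mathbb E|x_t|^4\le C.\tag{21}$$
By the Cauchy–Schwarz inequality, the excluded paths contribute $o(1)$. Hence $V\le(E+O(\varepsilon))\,n(h)+o(1)$.

**Long horizons.** After each train of $\lceil\Lambda^2\rceil$ pauses and pulses, hold $c=2$ for a time $C_1\Lambda$. This value is allowed because $2F(0)/g(0)=2$. For a small constant $\varepsilon'>0$, consider
$$\mathcal W=\tfrac12(\dot\theta^2+\theta^2)+\int_0^\theta N+\varepsilon'\theta\dot\theta.$$
Since $0\le\theta N(\theta)\le2\gamma\theta^2$, this function is comparable to $|x|^2$. While $c=2$, its Itô drift is at most $-\mathcal W/C+\sigma^2/2$.

By (21), a large $C_1$ ensures $\mathbb E|x|^2\le C\sigma^2$ at the end of each hold. With probability $1-O(\sigma^{2\varepsilon})$, a given train therefore starts in $\mathcal B$ and meets no excluded noise. Using (21) again, its expected sway cost per unit time is $O(\sigma^\varepsilon)$. Each hold costs $O(\Lambda)$, which is negligible against the preceding $\lceil\Lambda^2\rceil$ pulses. Thus
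$$V\le\frac{(E+O(\varepsilon))\,h}{2/3-2\varepsilon}\,(1+o(1)).$$

**The approximate problem.** Use the same pulses, with all pauses of normalized length $1-2\varepsilon$. Then $m=0$, and $J_{\rm LQG}$ is at most the expected sway cost of (1) with $N$ deleted and no correction.

Let $\|\cdot\|$ denote the root mean square. If a pause starts with $\|X\|\le\nu$ and $\|Y\|\le\sigma^{\varepsilon/2}$, it ends with $\|X\|\le2\sigma^\varepsilon$ and $\|Y\|\le C\sigma$. The pulse then restores the starting bounds. Hence
$$V_{\rm app}\le(E+O(\varepsilon))\Big\lfloor\frac h{1-2\varepsilon}\Big\rfloor+CT\sigma^\varepsilon.$$
Letting $\varepsilon\to0$ in the three upper bounds completes the proof of Theorem 1. ∎

### Proof of Theorem 2

We may assume that $h>1$, and work along a sequence on which the true cost is bounded. Theorem 1 and (19) imply
$$J_{\rm det}\to E\lfloor h\rfloor,\qquad J_{\rm LQG}\to0.$$
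We show that the feedback correction vanishes even when the real forearm departs from the plan.

**The filter gains.** Let $P$ be the LQG estimation error covariance. The mechanical and sensory blocks of the Kalman gain are $K_x=P_{xz}H^{-2}$ and $K_z=P_{zz}H^{-2}$. The matrix $P$ is dominated by the second moment of the state in the LQG loop. Hence $\int\operatorname{tr}P_{xx}\le CJ_{\rm LQG}\to0$, and (2) shows that $P_{zz}$ is bounded. Since $|P_{xz}|^2\le\operatorname{tr}P_{xx}\operatorname{tr}P_{zz}$,
$$\int_0^T|K_x|^2dt\to0.\tag{22}$$

**The regulator.** The planned angle is bounded by (3), and the planned velocity is then bounded because $\beta\ge b>0$. The matrices $A,B$ of the linearized mechanics are therefore bounded.

The regulator's value matrix $\Pi(t)\ge0$ is also bounded, because a bounded torque feedback turns the linearized mechanics into a fixed stable system. Hence $L$ is bounded, and it acts only on mechanical coordinates. Along $\dot e=(A+BL)e$ we have $\frac d{dt}e^\top\Pi e\le-\min\{q_1,q_2\}|e|^2$. For a small constant $\varepsilon'>0$, the function $\mathcal V=e^\top\Pi e+\varepsilon'|e|^2$ is thus comparable to $|e|^2$ and has derivative at most $-|e|^2/C$.

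**The real loop.** Put $e=\hat x-m$ and $\tilde z=z-\hat z$. Then
$$de=\big((A+BL)e+O(|e|^2)+K_x\tilde z\big)dt+K_xH\,dw^y,$$
$$d\tilde z=-(D^{-1}+P_{zz}H^{-2})\tilde z\,dt+D^{-1}\mathbf 1(\theta-\hat\theta)\,dt+G\,dw^z-K_zH\,dw^y.$$
Let $T'$ be the exit time of $e$ from a small fixed ball. The homogeneous part of the second equation is uniformly dissipative in the norm $|H^{-1}\tilde z|$. Also, $\sup_t\mathbb E\theta_t^2\le C$ by (3). Therefore $\mathbb E[|\tilde z_t|^2\mathbf 1_{t<T'}]\le C$.

Before $T'$, the Itô drift of $\mathcal V$ is at most $-|e|^2/C+C|K_x|^2(1+|\tilde z|^2)$. By (22),
$$\mathbb P(T'\le T)+\mathbb E\int_0^{T\wedge T'}|e|^2dt\le C\int_0^T|K_x|^2dt\to0.$$

The projection onto $U$ is nonexpansive and fixes $u^{\rm ol}$. With probability tending to one, we therefore have $J_{\rm eff}\le E\lfloor h\rfloor+o(1)$. By (18), we also have $J^\circ\ge E\,n(h)-o(1)$ with probability tending to one. The theorem follows from
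$$J_{\rm eff}+J_{\rm sway}=\chi J^\circ-(\chi-1)J_{\rm eff}.\qquad∎$$

### Proof of Remark 3(ii)

If $c\ge1/2$, the effort is at least $T/4$. Otherwise the linearized system has an eigenvalue at least $\lambda'>0$, uniformly in $c$. Under any deterministic input, its final angle is Gaussian with standard deviation at least $\sigma e^{\lambda'T}/C$.

Let $\mathcal A$ be the event that its quadratic cost is at most $T$. By (3), for large $h$ and deterministic inputs, $\mathcal A$ has probability at most
$$C\sqrt T\,\sigma^{-1}e^{-\lambda'T}\le e^{-\lambda'T/2}.$$
Now consider the optimal LQG control. If $\mathbb P(\mathcal A)\le1/2$, then $J_{\rm LQG}\ge T/2$. If $\mathbb P(\mathcal A)>1/2$, Lemma 4 gives $\lambda'T/4\le\log2+CJ_{\rm LQG}$. ∎
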